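\documentclass[smallcondensed]{svjour3}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\Tb}{\mathfrak T_{\bm r}^{\mathrm{best}}}
\newcommand{\Ts}{\mathfrak T_{\bm r}^{\mathrm{SVD}}}
\newcommand{\Hr}{\mathcal H_{\bm r}}
\newcommand{\Pt}{\mathcal P}
\newcommand{\dt}{\Delta t}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Order barriers for fixed-rank step-truncation integration on tensor manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Rodgers, Dektor and Venturi showed that a time step followed by best truncation to a fixed tensor rank is consistent, to at least first order, with dynamical low-rank approximation. We determine how far this order can be raised with one such truncation per step. For Runge--Kutta and Adams methods it cannot be raised at all. For general multistep methods, order $p\ge2$ can be reached precisely when the weights of the past values form a backward differentiation formula of order $p$, given zero-stability and a smooth solution of constant rank. Our main result is a sharp barrier of Dahlquist type: the highest order attainable by a zero-stable $s$-step method is asymptotic to $\sqrt{2s\log s}$. We also prove two first-order barriers. One holds for any number of best truncations per step if previous values and stages are combined with nonnegative weights. The other holds in dimension $d\ge3$ if the single truncation is the high-order singular value decomposition. All orders refer to the projected equation, and error constants may depend on the singular values of its solution.
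\keywords{Step-truncation methods \and Dynamical low-rank approximation \and Order barriers \and Backward differentiation formulas \and Zero-stability}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Spatial discretization of an evolution equation in $d$ variables leads to an initial value problem
\begin{equation}\label{ode}
\frac{d\bm f}{dt}=\bm N(\bm f),\qquad \bm f(t)\in\mathbb R^{n_1\times\cdots\times n_d},
\end{equation}
whose solution is usually too large to store. There are two standard ways of computing an approximation on the manifold $\Hr$ of hierarchical Tucker tensors of rank $\bm r$. Dynamical low-rank approximation \cite{KL,LRSV} solves the projected equation
\begin{equation}\label{tsp}
\frac{d\bm w}{dt}=\Pt_{\bm w}\bm N(\bm w),
\end{equation}
where $\Pt_{\bm w}$ is the orthogonal projection onto the tangent space at $\bm w$. Step-truncation methods \cite{KV,RDV} take an ordinary time step and then reduce the rank of the result.

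Rodgers, Dektor and Venturi connected the two approaches. They observed that a one-step method of any order, followed by best truncation to rank $\bm r$, is consistent with the projected dynamics to \emph{at least} first order \cite[Proposition 1]{RDV}. We ask what the true order is, and how large it can be made. We call it the \emph{projected order}. It is the order seen when the step size is refined at fixed rank, and it bounds the drift in the invariants of \eqref{tsp}. It is distinct from the order with respect to \eqref{ode}, which is recovered in \cite{RDV} by letting the rank grow as $\dt\to0$.

We study $s$-step methods of the form
\begin{equation}\label{st}
\bm f_k=\mathfrak T_{\bm r}\Big(\sum_{j=1}^s\alpha_j\bm f_{k-j}+\dt\,\bm\Phi_k\Big),
\end{equation}
where $\mathfrak T_{\bm r}$ is a truncation operator and $\bm\Phi_k$ is a fixed linear combination of values of $\bm N$, taken at arbitrary points. For best truncation we show that projected order $p$ requires
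\begin{equation}\label{oc}
\sum_{j=1}^s\alpha_j\,j^{\,l}=0,\qquad l=2,\dots,p,
\end{equation}
and that, for zero-stable weights and $p\ge2$, these conditions suffice with an explicit choice of $\bm\Phi_k$. Runge--Kutta and Adams methods therefore have projected order at most one. On the other hand, every order can be reached with one evaluation of $\bm N$ and one best truncation per step. The cost lies in the number of steps. The highest projected order $p^*(s)$ of a zero-stable method \eqref{st} satisfies
\begin{equation}\label{main}
\lim_{s\to\infty}\frac{p^*(s)}{\sqrt{2s\log s}}=1 .
\end{equation}
Without truncation, the Adams--Bashforth methods have order $s$, and Dahlquist's barrier for linear multistep methods is $s+2$ \cite{Dahl,HNW}.

High-order low-rank integrators are known, but they are not of the form \eqref{st}. The projected Runge--Kutta methods of \cite{KV} apply $\Pt$ at every stage, and the second-order methods of \cite{SCK} are built from retractions. The recent high-order integrators of \cite{NR,HKS,ZH} are analyzed against \eqref{ode}, with an error term for the normal component of $\bm N$. Existing negative results concern other questions, namely constants uniform in the singular values for Strang splitting \cite{Zhang} and the ranks produced by step truncation \cite{DSZ}. The loss of order studied here occurs on one fixed, well-conditioned problem.

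The sufficiency of \eqref{oc} has close relatives. Best truncation introduces a constraint force at the newest time level only. Thus \eqref{st} resembles an implicit-explicit scheme \cite{ARW} for a differential-algebraic equation, where backward differentiation formulas (BDF) are known to keep their order \cite[Chapter VII]{HW}. They have also been used for flows on spheres \cite{AFKL} and in metric spaces \cite{MP}. The classical fact behind \eqref{main} is that the BDF with $p=s$ is zero-stable only for $s\le6$ \cite{Cryer,HNW}. We know of no earlier determination of the attainable order when $s$ may exceed $p$. That problem asks how closely a polynomial without zeros in the unit disc can match $-\log z$ at $z=1$. Square-root laws are known for the related problem of the multiplicity of a zero at $1$ of a polynomial with bounded coefficients \cite{BEK}.

Section \ref{sec:setting} fixes the setting, and section \ref{sec:cons} derives the order conditions. Section \ref{sec:barrier} proves \eqref{main}. Section \ref{sec:first} gives first-order barriers for nested truncations with nonnegative weights and for the high-order singular value decomposition (HOSVD). Section \ref{sec:apps} applies the results to specific schemes.

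\section{Integration of time-dependent tensors at fixed rank}
\label{sec:setting}

Norms of tensors are Euclidean. The set $\Hr$ is a smooth embedded manifold \cite{UV}, and it coincides with its closure $\overline{\mathcal H}_{\bm r}$ near each of its points. As in \cite{RDV}, $\Tb(\bm a)$ denotes a point of $\overline{\mathcal H}_{\bm r}$ nearest to $\bm a$. The HOSVD truncation $\Ts(\bm a)$ applies to $\bm a$ the projections onto the dominant left singular subspaces of its matricizations, layer by layer from the root of the dimension tree to the leaves \cite{Gras}. The two operators agree for matrices.

Both operators fix every point of $\Hr$ and are smooth in a neighborhood of $\Hr$. For $\Ts$ this holds because the retained singular values are separated from the others. For $\Tb$ it is the tubular neighborhood theorem, which also gives $\Tb(\bm f+\bm n)=\bm f$ for all small $\bm n$ normal to $\Hr$ at $\bm f$. The derivative of $\Tb$ at $\bm f\in\Hr$ is $\Pt_{\bm f}$ (see \cite{AM} or \cite[Lemma 1]{RDV}).

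\subsection{The projected equation}

Throughout, $\bm N$ is smooth and $\bm w$ is a solution of \eqref{tsp} that stays in $\Hr$ on $[0,T]$. We write $t_k=k\dt$. Error constants may depend on the method, on $\bm N$ and on $\bm w$, but not on $\dt$ or $k$. A method has \emph{projected order $p$} if, for every such problem, starting values in $\Hr$ with errors $O(\dt^p)$ give
\[
\max_{0\le t_k\le T}\|\bm f_k-\bm w(t_k)\|=O(\dt^p).
\]

\subsection{Step-truncation methods}

In \eqref{st} we take $\bm\Phi_k=\sum_i\beta_i\bm N(\bm y_{k,i})$. The real constants $\alpha_j$ and $\beta_i$ satisfy the usual consistency conditions
\begin{equation}\label{cons}
\sum_j\alpha_j=1,\qquad \sum_i\beta_i=\beta:=\sum_j j\alpha_j .
\end{equation}
No assumption is made on the stages $\bm y_{k,i}$. They may be explicit or implicit, and they may themselves be truncated. The method is \emph{zero-stable} if $1-\sum_j\alpha_jz^j$ has no zeros in $|z|<1$ and only simple zeros on $|z|=1$. This implies $\beta\ne0$.

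The \emph{differentiation order} of the weights is the largest $p\ge1$ for which \eqref{oc} holds. Equivalently, it is the largest $p$ such that
\begin{equation}\label{bdf}
u(t)-\sum_j\alpha_ju(t-j\dt)=\beta\dt\,u'(t)+O(\dt^{p+1})
\end{equation}
for all smooth $u$. Invertibility of the Vandermonde matrix shows that $p\le s$, with equality only for the classical $s$-step BDF.

\section{Consistency and convergence with respect to the projected equation}
\label{sec:cons}

We first record the effect of best truncation on a tensor that is displaced mainly in a normal direction.

\begin{lemma}[Truncation of a nearly normal displacement]\label{lem:normal}
Let $\bm n$ be normal to $\Hr$ at $\bm f$. For small $\bm n$ and $\bm u$, uniformly for $\bm f$ in compact subsets of $\Hr$,
\[
\Tb(\bm f+\bm n+\bm u)=\bm f+\Pt_{\bm f}\bm u+O\big((\|\bm n\|+\|\bm u\|)\|\bm u\|\big).
\]
\end{lemma}
\begin{proof}
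We have $\Tb(\bm f+\bm n)=\bm f$. On the segment from $\bm f+\bm n$ to $\bm f+\bm n+\bm u$, the derivative of $\Tb$ is $\Pt_{\bm f}+O(\|\bm n\|+\|\bm u\|)$. \qed
\end{proof}

The next lemma converts local errors into upper and lower bounds for the global error. Consider a recursion $\bm f_k=\bm\Psi(\bm f_{k-1},\dots,\bm f_{k-s};\dt)$ with values in $\overline{\mathcal H}_{\bm r}$. Assume that $\bm\Psi$ is smooth near the points $(\bm f,\dots,\bm f;0)$, $\bm f\in\Hr$. Assume also that its derivative there maps tangent vectors $\bm u_1,\dots,\bm u_s$ to $\sum_j\pi_j\bm u_j$, where the $\pi_j$ are constants with sum one. Since both truncation operators are the identity on $\Hr$, these assumptions hold with $\pi_j=\alpha_j$ for \eqref{st} whenever $\bm\Phi_k$ is a smooth function of the past values. The local error is
\[
\bm d_k=\bm\Psi(\bm w(t_{k-1}),\dots,\bm w(t_{k-s});\dt)-\bm w(t_k).
\]

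\begin{lemma}[From local to global errors]\label{lem:global}
\begin{enumerate}
\item[(i)] Suppose that $\bm d_k=\dt^{p+1}\bm\ell(t_k)+O(\dt^{p+2})$, where $p\ge1$ and $\bm\ell$ is continuous and not identically zero on $[0,T]$. Then there is $c>0$ such that $\max_k\|\bm f_k-\bm w(t_k)\|\ge c\dt^p$ for all small $\dt$ and all starting values in $\Hr$.
\item[(ii)] Suppose that $\bm d_k=O(\dt^{p+1})$ with $p\ge2$, and that the weights $\pi_j$ are zero-stable. Then starting values in $\Hr$ with errors $O(\dt^p)$ give a global error $O(\dt^p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\bm\epsilon_k=\bm f_k-\bm w(t_k)$, and suppose that $\eta_k:=\max_{1\le j\le s}\|\bm\epsilon_{k-j}\|\le\dt$. Each $\bm\epsilon_{k-j}$ is a chord between two points of $\Hr$ within $O(\dt)$ of $\bm w(t_k)$. Its normal component at $\bm w(t_k)$ is therefore $O(\dt\,\eta_k)$. The mean value theorem gives
\begin{equation}\label{rec}
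\bm\epsilon_k-\sum_j\pi_j\bm\epsilon_{k-j}=\bm d_k+O(\dt\,\eta_k).
\end{equation}

For (i), let $\eta=\max_k\|\bm\epsilon_k\|$. We may assume $\eta\le\dt$. Choose $T'\le T$ with $\int_0^{T'}\bm\ell\,dt\ne0$, and sum \eqref{rec} over $s\le k\le T'/\dt$. The left side telescopes to $O(\eta)$, because $\sum_j\pi_j=1$. The right side is $\dt^p(\int_0^{T'}\bm\ell\,dt+o(1))+O(\eta)$. Hence $\eta\ge c\dt^p$.

For (ii), zero-stability means that the solutions of the homogeneous recursion are bounded. Thus $\|\bm\epsilon_k\|\le C\dt^p+C\dt\sum_{s\le i\le k}\eta_i$ as long as the earlier errors are at most $\dt$. Gronwall's inequality gives $\|\bm\epsilon_k\|\le C'\dt^p$. Since $p\ge2$, this is at most $\dt$ for small $\dt$, which closes the induction. \qed
\end{proof}

All our lower bounds for best truncation come from one problem on $2\times2$ matrices of rank one. Its vector field is constant:
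\begin{equation}\label{test}
\bm N\equiv\bm v=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\bm w(0)=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\end{equation}
Taking tensor products with fixed unit vectors gives the same example in every dimension $d$.

\begin{lemma}[The test problem]\label{lem:test}
The projected equation for \eqref{test} has a rank-one solution for all real $t$. For every $l\ge1$ and $T>0$, the function $\Pt_{\bm w}\bm w^{(l)}$ is not identically zero on $[0,T]$.
\end{lemma}
\begin{proof}
For real $\xi$, put
\[
\bm W(\xi)=\frac1{\sqrt{1+\xi^2}}\begin{pmatrix}\xi^2&\xi\\ \xi&1\end{pmatrix},
\qquad \mathcal D=\frac{\xi}{\sqrt{1+\xi^2}}\,\frac{d}{d\xi}.
\]
A direct calculation gives
\[
\Pt_{\bm W}\bm v=\bm v-\frac1{(1+\xi^2)^2}\begin{pmatrix}1&-\xi\\-\xi&\xi^2\end{pmatrix}=\mathcal D\bm W .
\]
Thus $\bm w(t)=\bm W(\xi(t))$, where $\xi'=\xi/\sqrt{1+\xi^2}$ and $\xi(0)=1$, and $\bm w^{(l)}=\mathcal D^l\bm W$. The function $\Pt_{\bm W}\mathcal D^l\bm W$ is real analytic on $\mathbb R$. Near $0$ it equals $\xi\bm W'(0)+O(\xi^2)$, and $\bm W'(0)\ne0$. It therefore vanishes on no interval. Since $\xi(t)$ is strictly increasing, the claim follows. \qed
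\end{proof}

\begin{theorem}[Order conditions for best step truncation]\label{thm:order}
Consider \eqref{st} and \eqref{cons} with $\mathfrak T_{\bm r}=\Tb$, and let $p$ be the differentiation order of the weights.
\begin{enumerate}
\item[(i)] On problem \eqref{test}, the global error is at least $c\dt^p$ for some $c>0$ and all small $\dt$. This holds for all stages and all starting values in $\Hr$.
\item[(ii)] If $p\ge2$ and the weights are zero-stable, then the explicit method
\begin{equation}\label{ebdf}
\bm f_k=\Tb\Big(\sum_{j=1}^s\alpha_j\bm f_{k-j}+\beta\dt\sum_{j=1}^p(-1)^{j-1}\binom pj\bm N(\bm f_{k-j})\Big)
\end{equation}
has projected order $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Insert exact past values, and write $\bm w=\bm w(t_k)$. In case (i) we have $\bm\Phi_k=\beta\bm v$, so the tensor to be truncated is
\[
\bm w+\beta\dt(\bm v-\bm w')+\gamma\dt^{p+1}\bm w^{(p+1)}+O(\dt^{p+2}),
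\qquad \gamma=\sum_j\frac{\alpha_j(-j)^{p+1}}{(p+1)!}\ne0 .
\]
By \eqref{tsp}, $\bm v-\bm w'$ is normal at $\bm w$. Lemma \ref{lem:normal} gives $\bm d_k=\gamma\dt^{p+1}\Pt_{\bm w}\bm w^{(p+1)}+O(\dt^{p+2})$. Now apply Lemmas \ref{lem:test} and \ref{lem:global}(i).

In case (ii), the second sum in \eqref{ebdf} equals $\bm N(\bm w)+O(\dt^p)$. By \eqref{bdf}, the tensor to be truncated is
\[
\bm w+\beta\dt\,(\bm N(\bm w)-\bm w')+O(\dt^{p+1}).
\]
The middle term is again normal, so $\bm d_k=O(\dt^{p+1})$. Lemma \ref{lem:global}(ii) applies. \qed
\end{proof}

\section{The highest order of a zero-stable method}
\label{sec:barrier}

Let $p^*(s)$ be the largest differentiation order of zero-stable weights $\alpha_1,\dots,\alpha_s$. For $s\ge2$ we have $p^*(s)\ge2$. By Theorem \ref{thm:order}, it is then exactly the highest projected order of a zero-stable method \eqref{st} with best truncation.

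\begin{theorem}[Sharp order barrier]\label{thm:barrier}
As $s\to\infty$, we have $p^*(s)=(1+o(1))\sqrt{2s\log s}$.
\end{theorem}

The upper bound is proved in section \ref{sec:upper} and the lower bound in section \ref{sec:lower}. Both use the same comparison function.

\subsection{Reformulation and two auxiliary functions}

Set $\delta(z)=\beta^{-1}(1-\sum_j\alpha_jz^j)$. Differentiation order at least $p$ means that
\begin{equation}\label{jet}
\delta(z)=-\log z+O((1-z)^{p+1}),\qquad z\to1 .
\end{equation}
Conversely, a real polynomial of degree at most $s$ that satisfies \eqref{jet} and $\delta(0)\ne0$ defines such weights. Following Dahlquist \cite{Dahl}, we pass to a half-plane by putting
\[
z=\frac{x-1}{x+1},\qquad L(x)=-\log z=\log\frac{x+1}{x-1}.
\]
The unit disc becomes $\re x>0$, and $z=1$ becomes $x=\infty$. Polynomials in $z$ of degree at most $s$ become rational functions whose only pole is at $x=-1$ and has order at most $s$. The power series of $L$ gives
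\begin{equation}\label{Lbound}
|xL(x)/2-1|\le1/9\qquad\text{for }|x|\ge2 .
\end{equation}

\begin{lemma}[Logarithmic derivative of $L$]\label{lem:mu}
There is an even probability measure $\mu$ with positive density on $(-1,1)$ such that
\[
-\frac{L'(x)}{L(x)}=\int\frac{d\mu(\tau)}{x-\tau},\qquad x\notin[-1,1].
\]
\end{lemma}
\begin{proof}
The left side equals $2/((x^2-1)L(x))$. It is analytic off $[-1,1]$, asymptotic to $1/x$ at infinity, and $o(|x\mp1|^{-1})$ at $\pm1$. Moreover, $L(\tau\pm i0)=\log\frac{1+\tau}{1-\tau}\mp i\pi$. Cauchy's formula gives the representation, with density
$2(1-\tau^2)^{-1}\big(\pi^2+\log^2\frac{1+\tau}{1-\tau}\big)^{-1}$. \qed
\end{proof}

The comparison function is the potential of an equilibrium measure in an external field, of the kind used for incomplete polynomials \cite{ST}. We verify directly the properties that we need. For integers $n>p\ge1$, put
\[
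b=\frac np,\qquad a=\sqrt{b^2-1},\qquad \Sigma=[-ia,ia],\qquad
d\nu(y)=\frac p\pi\,\frac{\sqrt{a^2-y^2}}{1+y^2}\,dy\quad(|y|\le a).
\]
Let $R(x)=\sqrt{x^2+a^2}$ be the branch on $\mathbb C\setminus\Sigma$ with $R(x)\sim x$ at infinity. The function $(nx-pR(x))/(x^2-1)$ has removable singularities at $\pm1$ and vanishes at infinity. Its jump across $\Sigma$ is $2\pi$ times the density of $\nu$. Hence it equals $\int d\nu(y)/(x-iy)$, and $\nu$ has mass $n-p$. Since this mass is an integer,
\[
E(x)=C_0\,(x+1)^{-n}\exp\int\log(x-iy)\,d\nu(y)
\]
is single-valued off $\Sigma$, with a zero of order $p$ at infinity. The function $U=\log|E|$ extends continuously across $\Sigma$. We choose $C_0>0$ so that $U(0)=0$. By construction,
\begin{equation}\label{Eprime}
\frac{E'(x)}{E(x)}=\frac{n-pR(x)}{x^2-1}=-\frac{p}{b+R(x)} .
\end{equation}

\begin{lemma}[The comparison function]\label{lem:U}
We have $U=0$ on $\Sigma$, and $U(x)\le U(\re x)\le0$ for $\re x\ge0$. Moreover,
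\begin{align}
-\frac{px}{a+b}\le U(x)&\le-\frac{px}{2b+x} &&\text{for real }x\ge0,\label{Ureal}\\
U(x)&\ge n\log^+\Big|\frac{x-1}{x+1}\Big|-\frac pb\,|\re x| &&\text{for }|\im x|\le a.\label{Ulow}
\end{align}
\end{lemma}
\begin{proof}
On the right bank of $\Sigma$ the function $R$ is real, so $U$ is constant there by \eqref{Eprime}. For $\re x>0$ we have $\re R>0$, and $\im R$ has the sign of $\im x$. Hence $|E'/E|\le p/b$, and $U$ decreases along vertical lines as $|\im x|$ grows. For real $x>0$ we have $a\le R(x)\le b+x$, which gives \eqref{Ureal}. Integrating horizontally from $\Sigma$ gives \eqref{Ulow} for $\re x\ge0$. The case $\re x<0$ follows because $U(x)+n\log|x+1|$ is invariant under $x\mapsto-\bar x$. \qed
\end{proof}

\subsection{Upper bound on the order}
\label{sec:upper}

Let $\delta$ be zero-stable and satisfy \eqref{jet} with $p=p^*(s)$. It suffices to consider large $s$ for which $p^2\ge s\log s$. We use Lemma \ref{lem:U} with $n=s$, so that $b=s/p$. Zero-stability gives
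\begin{equation}\label{Q}
\delta=\frac{2Q(x)}{(x+1)^s},\qquad Q(x)=\prod_{j=1}^{s-1}(x+x_j),\qquad \re x_j\ge0 .
\end{equation}
Condition \eqref{jet} says that $F:=\delta/L=1+O(x^{-p})$ at infinity. By Lemma \ref{lem:mu}, $F'/F$ is the Laplace transform of the entire function
\[
\psi(t)=\sum_je^{-x_jt}-se^{-t}+\int e^{\tau t}\,d\mu(\tau).
\]
Since $F'/F=O(x^{-p-1})$, we have $\psi^{(l)}(0)=0$ for $l<p$. For $t\ge0$ the first two terms of $\psi$ have total modulus at most $2s$, whereas the third grows exponentially. Thus, for each fixed $\kappa\in(0,1)$,
\begin{equation}\label{key}
t\ge0,\quad|\psi(t)|\le1\qquad\Longrightarrow\qquad(1-\kappa)\,t\le\log s+O_\kappa(1).
\end{equation}
We will show that $\psi(t)$ is still small when $t$ is close to $p^2/(2s)$.

\medskip\noindent
\emph{Step 1: size of the zeros.} Put $X=\max(4,\max_j|x_j|)$. We claim that $X\le40b$. This is clear if $X=4$, so assume $X>4$. The equations $\psi'(0)=\psi''(0)=0$ give $\sum x_j=s$ and $\sum x_j^2\ge0$. Hence
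\[
\sum|x_j|^2=2\sum(\re x_j)^2-\sum x_j^2\le2Xs .
\]
Write $F=\frac{2}{xL}\,(1+1/x)^{-s}\prod_j(1+x_j/x)$. On $|x|=X/2$ the first factor has modulus at most $9/8$, and the second at most $e^{4s/X}$. The product has modulus at most $e^{6s/X}$, because $|1+u|\le\exp(\re u+|u|^2/2)$. So $|F-1|\le3e^{10s/X}$ on this circle. Now $F$ vanishes at a point of modulus $X$, and $F-1$ has a zero of order at least $p$ at infinity. Schwarz's lemma gives $1\le3\cdot2^{-p}e^{10s/X}$. For $p\ge3$ this implies $p/4\le10s/X$, as claimed.

\medskip\noindent
\emph{Step 2: a rough bound.} We have $|\psi^{(l)}(0)|\le2sX^l$. With $t_0=p^2/(300s)$, the Taylor series of $\psi$ gives
\[
|\psi(t)|\le4s\,(eXt/p)^p\le4s\,2^{-p}(t/t_0)^p,\qquad 0\le t\le t_0 .
\]
By \eqref{key}, $p^2=O(s\log s)$. In particular $b\to\infty$. For $\re x>1$ we have
\begin{equation}\label{lap}
\log F(x)=-\int_0^\infty e^{-xt}\,\frac{\psi(t)}{t}\,dt .
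\end{equation}
Split this integral at $t_0\ge(\log s)/300$, and use $|\psi(t)|\le3se^t$ beyond $t_0$. It follows that $\log F=o(1)$ uniformly on $\re x\ge x_0$, where $x_0=1000$.

\medskip\noindent
\emph{Step 3: comparison with $U$.} Fix $\kappa\in(0,1/2)$ and put $\varepsilon=\kappa^2/4$. Given $x$, let $x'=\max(x_0,|\re x|)+i\im x$. Since $\re x_j\ge0$, we have $|Q(x)|\le|Q(x')|$. For $|x|\ge2$, Step 2 and \eqref{Lbound} therefore give
\[
|F(x)|\le4\,\Big|\frac{x'+1}{x+1}\Big|^s,\qquad\text{where}\quad
|x'+1|^2\le\max(|x+1|,|x-1|)^2+(x_0+1)^2 .
\]
Because $s/b^2=o(p)$, we obtain
\[
\log|F(x)-1|\le s\log^+\Big|\frac{x-1}{x+1}\Big|+o(p)\qquad\text{uniformly for }|x|\ge\varepsilon b .
\]
The function $\log|F-1|-U$ is subharmonic on $\{|x|>\varepsilon b\}\setminus\Sigma$ and bounded above at infinity. By \eqref{Ulow}, it is at most $\varepsilon p+o(p)$ on the boundary. For large $s$ the maximum principle yields
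\begin{equation}\label{comp}
|F(x)-1|\le e^{U(x)+2\varepsilon p},\qquad|x|\ge\varepsilon b .
\end{equation}

\medskip\noindent
\emph{Step 4: Laplace inversion.} On the line $\re x=\kappa b$, Lemma \ref{lem:U} gives $U\le-p\kappa/(2+\kappa)\le-p(\kappa/2-\kappa^2/4)$. By Step 2 and \eqref{comp},
\[
|\log F|\le2|F-1|\le2e^{-p(\kappa/2-3\kappa^2/4)}
\]
on this line. On the part where $|x|\ge120b$, the expansion $\log F=-\sum_{l\ge p}\psi^{(l)}(0)/(lx^l)$ gives the integrable bound $|\log F|\le4s(40b/|x|)^p$. Invert \eqref{lap} along this line at
\[
t=(1-2\kappa)\frac{p}{2b}=(1-2\kappa)\frac{p^2}{2s}.
\]
Since $|e^{xt}|=e^{p(\kappa/2-\kappa^2)}$, we get $|\psi(t)|\le s^{O(1)}e^{-\kappa^2p/4}$, which tends to zero. Now \eqref{key} gives
\[
(1-\kappa)(1-2\kappa)\,\frac{p^2}{2s}\le\log s+O_\kappa(1).
\]
As $\kappa$ is arbitrary, this proves the upper bound in Theorem \ref{thm:barrier}. \qed

\subsection{Construction of methods that reach the barrier}
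\label{sec:lower}

Fix $\theta\in(0,2)$. For large $n$, put
\[
p=\lceil\sqrt{\theta n\log n}\,\rceil,\qquad K=\lceil n/\log n\rceil,\qquad
g_0=\frac{-\log z}{1-z}=\frac{(x+1)L(x)}2 .
\]
We construct a real polynomial $g(z)$ of degree at most $n+K$, with no zeros in $|z|\le1$, such that $g=g_0+O((1-z)^p)$. Then $\delta=(1-z)g$ is zero-stable and satisfies \eqref{jet}, so $p^*(n+K+1)\ge p$. Since $p^*$ is nondecreasing and $K=o(n)$, the lower bound follows on letting $\theta\to2$.

We first build a zero-free analytic function $e^h$ with the required expansion. We then turn it into a polynomial by a $\bar\partial$-correction, which is a form of Hermite's interpolation formula.

Choose $c\in(0,1/8]$ and $\rho$ with $(1+2c)\theta/2<\rho<1$. Let $M\ge2$ be an integer, to be fixed at the end. All estimates hold for $n$ sufficiently large in terms of $\theta,c,\rho,M$. The exponents denoted by $C$ are absolute constants and, in particular, do not depend on $M$. We use $a,b,E,U$ from Lemma \ref{lem:U}, and note that $n/b^2\sim\theta\log n$.

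\medskip\noindent
\emph{Step 1: a cutoff.} For $\re x\le0$ we have $\log|(x-1)/(x+1)|\ge2|\re x|/|x-1|^2$. Since $p/b=n/b^2$, inequality \eqref{Ulow} implies
\begin{equation}\label{near}
U(x)\ge\frac{n\,|\re x|}{2|x-1|^2}\qquad\text{if }\re x\le0,\quad|\im x|\le a,\quad|x|\le a+1 .
\end{equation}
By \eqref{Eprime}, we also have
\begin{equation}\label{far}
|U(x+u)-U(x)|\le C\log n\qquad\text{if }|x|\ge b/2,\quad0\le u\le1 .
\end{equation}
Fix a smooth function $\vartheta$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty]$, and put $\chi(x)=\vartheta(U(x+c))$. Then $\chi$ is smooth, and $\chi=1$ on $\re x\ge-c$ and near infinity. By \eqref{near}, $U(x+c)>2$ on
\[
Z=\{x:\ \re x\le-3c/2,\ |\im x|\le a,\ |x|\le a+1\},
\]
so $\chi$ vanishes near $Z$. The gradient of $\chi$ is supported in the compact set $S=\{x:1/2\le U(x+c)\le1\}$, which lies in $\re x<-c$ and does not meet $Z$. In particular, the points of $S$ with $|x|\le b/2$ satisfy $\re x>-3c/2$. Formula \eqref{Eprime} now gives $|\nabla\chi|\le n^2$.

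\medskip\noindent
\emph{Step 2: a zero-free function.} Integrating the identity in Lemma \ref{lem:mu} gives
\[
h_0(x):=\log g_0=\int_{-1}^1\frac{\omega(\tau)}{x-\tau}\,d\tau,\qquad\omega(\tau)=\mu([\tau,1])\in[0,1].
\]
To remove the singularities on $(-2c,1]$, put $B(x)=E(x+2c)(x+1)^{-M}$ and
\[
h(x)=\int_{-1}^{-2c}\frac{\omega(\tau)}{x-\tau}\,d\tau
+\int_{-2c}^{1}\Big(1-\frac{B(x)}{B(\tau)}\Big)\frac{\omega(\tau)}{x-\tau}\,d\tau .
\]
This function is analytic outside $Z$. By \eqref{Ureal}, $1/B(\tau)\le n^{(1+2c)\theta/2+o(1)}$ for $-2c<\tau\le1$. Hence
\begin{equation}\label{hh0}
|h(x)-h_0(x)|\le n^{(1+2c)\theta/2+o(1)}\,|B(x)|\qquad\text{for }|x|\ge2,\ x\notin Z .
\end{equation}
In particular, $e^h=g_0+O(x^{-p})$ at infinity.

On $\re x>-2c$ we have $|B(x)|\le|x+1|^{-M}$ and $|B'(x)|=O(\log n)$. We use \eqref{hh0} when $|x|\ge2$. When $|x|\le2$, we bound the difference quotient in the definition of $h$ by $\sup|B'|$. This gives
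\begin{equation}\label{hbound}
|h(x)|\le2+\frac{n^\rho}{1+|x|^2}\qquad\text{for }\re x\ge-3c/2 .
\end{equation}
Let $g_M=\sum_{l=0}^{M-1}(1-z)^l/(l+1)$, so that $g_0-g_M=O(x^{-M})$. On $S$ we have $|E(x+2c)|\le n^C$. This follows from Lemma \ref{lem:U} if $|x|\le b/2$, and from \eqref{far} otherwise. If $M$ is large enough, \eqref{hh0} therefore gives
\begin{equation}\label{tail}
|e^h-g_M|\le n^C|x|^{-M}\qquad\text{for }x\in S,\ |x|\ge n^{1/4}.
\end{equation}

\medskip\noindent
\emph{Step 3: a polynomial that imitates $E$.} Divide $[-a,a]$ into $n-p$ intervals of $\nu$-mass one, with midpoints $y_j$. Put
\[
V(x)=C_0\,(x+1)^{-n}\prod_j(x-iy_j),\qquad W(x)=V(x)\Big(\frac{x+1/2}{x+1}\Big)^K .
\]
Then $W$ is a real polynomial in $z$ of degree at most $n+K$, and $W=O(x^{-p})$ at infinity. The difference between $\log|V(x)|$ and $U(x)$ is bounded by the total variation of $y\mapsto\log|x-iy|$ on $[-a,a]$. Thus
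\[
\big|\log|V(x)|-U(x)\big|\le2\log(1+2a/|\re x|).
\]
Since $a^2=o(n)$, we get $|V|\ge e^U/n$ on $S$. For $\re x\ge0$ we get $|V(x)|\le e\,|V(x+1/n)|\le n^3$.

Next we use the identity $|x+1|^2-|x+1/2|^2=\re x+3/4$. On $\re x\ge0$ it shows that the last factor of $W$ has modulus at most $\exp(-3K/(8|x+1|^2))$. Since $n^\rho=o(K)$, inequality \eqref{hbound} yields
\begin{equation}\label{Wup}
|We^{-h}|\le e^2n^3\qquad\text{for }\re x\ge0 .
\end{equation}
On $S$ the same factor has modulus at least $\exp(-K/|x+1/2|^2)$. We combine this with \eqref{near} and $K=o(n)$ when $|x|\le b/2$, and with \eqref{far} and $K/b^2=O(1)$ otherwise. For some $c_1>0$ depending only on $c$, and all $x\in S$, the result is
\begin{equation}\label{Wlow}
|W(x)|\ge\frac1n\exp\frac{c_1n}{1+|x|^2}\quad\text{if }|x|\le b/2,\qquad
|W(x)|\ge n^{-C}\quad\text{if }|x|\ge b/2 .
\end{equation}

\medskip\noindent
\emph{Step 4: the correction.} The function $\phi=(e^h-g_M)\,\bar\partial\chi/W$ is smooth and supported in $S$. With $dA$ denoting area measure, define
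\[
I(x)=\frac1\pi\int_S\frac{\phi(\zeta)}{x-\zeta}\,dA(\zeta),\qquad
g=g_M+\chi\,(e^h-g_M)-WI .
\]
The Cauchy--Pompeiu formula gives $\bar\partial I=\phi$, so $g$ is holomorphic for $x\ne-1$. Near $-1$ we have $\chi=0$ and $I$ is holomorphic, so the pole of $g$ has order at most $n+K$. Near infinity, $g=e^h-WI=g_0+O(x^{-p})$. Thus $g$ is a polynomial in $z$ with the required degree and expansion. Its coefficients are real because the construction is symmetric under complex conjugation.

It remains to exclude zeros. On $S\cap\{|x|\le n^{1/4}\}$, inequalities \eqref{hbound} and \eqref{Wlow} give $|\phi|\le\exp(-c_1\sqrt n/4)$. On the rest of $S$, \eqref{tail} and \eqref{Wlow} give $|\phi|\le n^C|x|^{-M}$. The set $S$ is at distance at least $c$ from the half-plane $\re x\ge0$, so $|I|\le n^{C-M/4}$ on that half-plane. Fix $M$ so large that this bound is at most $n^{-4}$. By \eqref{Wup},
\[
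g=e^h\,(1-We^{-h}I)\ne0\qquad\text{for }\re x\ge0 .
\]
Finally, $g=1$ at $z=1$. This completes the proof of Theorem \ref{thm:barrier}. \qed

\section{First-order barriers}
\label{sec:first}

\subsection{Nested truncations with nonnegative weights}

Condition \eqref{oc} with $l=2$ forces a negative weight. We show that additional truncations do not remove this need. Put $\bm y_{-j}=\bm f_{k-j}$ for $j=1,\dots,s$, and consider
\begin{equation}\label{nested}
\bm y_i=\Tb\Big(\sum_{j<i}\alpha_{ij}\bm y_j+\dt\,\bm\Phi_i\Big),\quad i=1,\dots,m,\qquad\bm f_k=\bm y_m .
\end{equation}
Here the index $0$ is omitted, $\sum_j\alpha_{ij}=1$, and $\bm\Phi_i$ is a linear combination of values of $\bm N$ whose coefficients are constants with sum $b_i$. Define the abscissae by $c_{-j}=-j$ and $c_i=\sum_j\alpha_{ij}c_j+b_i$. The method is consistent if $c_m=0$. Let $\pi_j$ be the coefficient of $\bm f_{k-j}$ in $\bm f_k$ when $\dt=0$ and the truncations are omitted. Put $\beta=\sum_jj\pi_j$.

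\begin{theorem}[Barrier for nonnegative weights]\label{thm:positive}
Suppose that \eqref{nested} is consistent and that all $\alpha_{ij}\ge0$. On problem \eqref{test}, its local error is $D\dt^2\Pt_{\bm w}\bm w''+O(\dt^3)$, where
\[
\frac D\beta\ge\frac1{2m}.
\]
Its projected order is at most one. Equality holds for $m$ truncated Euler steps of length $\dt/m$.
\end{theorem}
\begin{proof}
Insert exact past values, and let $\bm u=\Pt_{\bm w(t_k)}\bm w''(t_k)$. We claim that $\bm y_i=\bm w(t_k+c_i\dt)+D_i\dt^2\bm u+O(\dt^3)$, where $D_{-j}=0$ and
\begin{equation}\label{Drec}
D_i=\sum_j\alpha_{ij}\Big(D_j+\frac12(c_i-c_j)^2\Big).
\end{equation}
Assume this for the earlier stages, and expand about the time $t_k+c_i\dt$. With $\bm w$ and its derivatives evaluated at that time, the tensor to be truncated is
\[
\bm w+b_i\dt(\bm v-\bm w')+\dt^2\sum_j\alpha_{ij}\Big(D_j\bm u+\frac12(c_i-c_j)^2\bm w''\Big)+O(\dt^3).
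\]
The second term is normal, so Lemma \ref{lem:normal} proves the claim. In particular, $D=D_m$.

Consider a random path that starts at $m$, moves from $i$ to $j$ with probability $\alpha_{ij}$, and stops at a negative index $-J$. Then $J=j$ with probability $\pi_j$. By \eqref{Drec}, $2D$ is the expected sum of the squared differences $c_i-c_j$ along the path. There are at most $m$ such differences, and their sum is $J\ge1$. The Cauchy--Schwarz inequality gives
\[
2D\ge\frac1m\sum_j\pi_jj^2\ge\frac\beta m .
\]
Lemmas \ref{lem:test} and \ref{lem:global}(i) now bound the order. For $m$ equal Euler steps, $J=1$ and every difference is $1/m$, so equality holds. \qed
\end{proof}

The quotient $D/\beta$ is the usual normalized error constant of a multistep method \cite[III.2]{HNW}. Theorem \ref{thm:positive} resembles the order barrier for splitting methods with positive steps \cite{Sheng,Suzuki}. Here, however, the $b_i$ may have either sign, so backward substeps do not help.

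\subsection{Truncation by the high-order singular value decomposition}

When the rank is adapted, $\Tb$ and $\Ts$ give the same order with respect to \eqref{ode} \cite[Theorem 1]{RDV}. At fixed rank the two operators behave differently, because $\Ts$ does not remove normal displacements exactly.

\begin{theorem}[Barrier for HOSVD truncation]\label{thm:svd}
Let $d\ge3$, let all $n_i\ge2$, and take any dimension tree with all ranks equal to one. There is a problem with a constant vector field on which every zero-stable method \eqref{st}, \eqref{cons} with $\mathfrak T_{\bm r}=\Ts$ has global error at least $c\dt$ for small $\dt$. Here $c>0$ depends on the method, and the starting values in $\Hr$ are arbitrary.
\end{theorem}
\begin{proof}
Let $\bm e_1,\bm e_2$ be coordinate vectors, and put
\[
\bm f=\bm e_1^{\otimes d},\qquad \bm N\equiv\bm v=(\bm e_1+\bm e_2)\otimes\bm e_2^{\otimes(d-1)}.
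\]
The tangent space at $\bm f$ is spanned by products that differ from $\bm f$ in at most one factor. Hence $\bm v$ is normal, and $\bm w(t)\equiv\bm f$ solves \eqref{tsp}.

The Gram matrix of $\bm f+\varepsilon\bm v$ in the first mode is $\bm e_1\bm e_1^{\top}+\varepsilon^2(\bm e_1+\bm e_2)(\bm e_1+\bm e_2)^{\top}$. Its dominant unit eigenvector is $\bm u=\bm e_1+\varepsilon^2\bm e_2+O(\varepsilon^4)$. In every other mode the Gram matrix is $\bm e_1\bm e_1^{\top}+2\varepsilon^2\bm e_2\bm e_2^{\top}$. Each leaf projection commutes with the projections applied after it. For small $\varepsilon$ we therefore have
\[
\Ts(\bm f+\varepsilon\bm v)=\lambda(\varepsilon)\,\bm u\otimes\bm e_1^{\otimes(d-1)}.
\]
The scalar $\lambda$ is smooth, with $\lambda(0)=1$ and $\lambda(\varepsilon)^2\le\|\bm f+\varepsilon\bm v\|^2=1+2\varepsilon^2$. Thus $\lambda'(0)=0$. Taking $\varepsilon=\beta\dt$, we find
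\[
\bm d_k=\beta^2\dt^2\Big(\bm e_2\otimes\bm e_1^{\otimes(d-1)}+\tfrac12\lambda''(0)\bm f\Big)+O(\dt^3).
\]
The leading coefficient is nonzero, so Lemma \ref{lem:global}(i) applies. \qed
\end{proof}

\begin{remark}
The best truncation in \eqref{ebdf} is needed only to accuracy $O(\dt^{p+1})$, since an error of that size can be added to $\bm d_k$ in \eqref{rec}. For $d\ge3$ this accuracy can be obtained by Gauss--Newton corrections, at the price of using tangent projections. Let $\bm a$ be the tensor to be truncated, which lies within $O(\dt)$ of $\Hr$. Start from $\bm y=\Ts(\bm a)$, and apply $\bm y\mapsto\Ts(\bm y+\Pt_{\bm y}(\bm a-\bm y))$ a total of $p$ times. This map on $\Hr$ fixes $\Tb(\bm a)$, and its derivative at that point vanishes when $\bm a\in\Hr$. Each iteration therefore gains a factor $O(\dt)$.
\end{remark}

\section{Applications to specific schemes}
\label{sec:apps}

\subsection{Runge--Kutta and Adams schemes}

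These schemes have $\alpha_1=1$ and no other nonzero weight. By Theorem \ref{thm:order}, their projected order is at most one. This includes the fixed-rank versions of the Euler, midpoint and Adams--Bashforth schemes of \cite[section 4]{RDV}. Those schemes also truncate values of $\bm N$, but on problem \eqref{test} this has no effect, because $\bm v$ has rank one. Theorem \ref{thm:positive} covers strong-stability-preserving schemes that are written as convex combinations of Euler steps and truncated after each stage.

\subsection{Backward differentiation schemes}

The simplest method of projected order two is
\[
\bm f_k=\Tb\Big(\frac43\bm f_{k-1}-\frac13\bm f_{k-2}+\frac23\dt\,\big(2\bm N(\bm f_{k-1})-\bm N(\bm f_{k-2})\big)\Big).
\]
For matrices it needs one new evaluation of $\bm N$ and one truncated SVD per step. The classical BDF weights give $p^*(s)=s$ for $s\le6$. Their instability for $s\ge7$ \cite{Cryer} gives $p^*(7)=6$ and $p^*(8)\le7$.

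Order seven is reached with eight steps by
\[
\delta(z)=\sum_{l=1}^7\frac{(1-z)^l}{l}-\frac{(1-z)^8}{8}.
\]
For this formula, the polynomial $Q$ in \eqref{Q} is given by
\[
105\,Q(x)=105x^7+840x^6+2975x^5+6160x^4+8351x^3+8008x^2+5993x+736 .
\]
The first column of the Routh table of $Q$ is $1$, $8$, $21$, $32$, $34$, $6.29\ldots$, $13.72\ldots$, $7.00\ldots$. All entries are positive, so the formula is zero-stable and $p^*(8)=7$.

By Theorem \ref{thm:barrier}, the least number of steps that gives projected order $p$ is asymptotic to $p^2/(4\log p)$. This count is specific to the class \eqref{st}. It does not cover methods that project the increments onto tangent spaces, reuse the part discarded by truncation, or combine several truncated tensors with weights of both signs. We also make no claim that the constants in Theorem \ref{thm:order}(ii) stay bounded as singular values tend to zero.

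\begin{thebibliography}{99}
\bibitem{AM} Absil, P.-A., Malick, J.: Projection-like retractions on matrix manifolds. SIAM J. Optim. 22 (2012)
\bibitem{AFKL} Akrivis, G., Feischl, M., Kov\'acs, B., Lubich, C.: Higher-order linearly implicit full discretization of the Landau--Lifshitz--Gilbert equation. Math. Comp. 90 (2021)
\bibitem{ARW} Ascher, U.M., Ruuth, S.J., Wetton, B.T.R.: Implicit-explicit methods for time-dependent partial differential equations. SIAM J. Numer. Anal. 32 (1995)
\bibitem{BEK} Borwein, P., Erd\'elyi, T., K\'os, G.: Littlewood-type problems on $[0,1]$. Proc. London Math. Soc. 79 (1999)
\bibitem{Cryer} Cryer, C.W.: On the instability of high order backward-difference multistep methods. BIT 12 (1972)
\bibitem{Dahl} Dahlquist, G.: Convergence and stability in the numerical integration of ordinary differential equations. Math. Scand. 4 (1956)
\bibitem{DSZ} Dolbeault, M., Sachsenmaier, P., Zoccolan, F.: Accurate rank-controlled step-truncation methods for matrix differential equations. arXiv:2611.29710 (2026)
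\bibitem{Gras} Grasedyck, L.: Hierarchical singular value decomposition of tensors. SIAM J. Matrix Anal. Appl. 31 (2010)
\bibitem{HNW} Hairer, E., N{\o}rsett, S.P., Wanner, G.: Solving Ordinary Differential Equations I, 2nd edn. Springer (1993)
\bibitem{HW} Hairer, E., Wanner, G.: Solving Ordinary Differential Equations II, 2nd edn. Springer (1996)
\bibitem{HKS} Hauck, C.D., Kusch, J., Schotth\"ofer, S.: High-order robust basis-update \& Galerkin integrators for dynamical low-rank approximation. arXiv:2608.27749 (2026)
\bibitem{KV} Kieri, E., Vandereycken, B.: Projection methods for dynamical low-rank approximation of high-dimensional problems. Comput. Methods Appl. Math. 19 (2019)
\bibitem{KL} Koch, O., Lubich, C.: Dynamical low-rank approximation. SIAM J. Matrix Anal. Appl. 29 (2007)
\bibitem{LRSV} Lubich, C., Rohwedder, T., Schneider, R., Vandereycken, B.: Dynamical approximation by hierarchical Tucker and tensor-train tensors. SIAM J. Matrix Anal. Appl. 34 (2013)
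\bibitem{MP} Matthes, D., Plazotta, S.: A variational formulation of the BDF2 method for metric gradient flows. ESAIM Math. Model. Numer. Anal. 53 (2019)
\bibitem{NR} Nobile, F., Riffaud, S.: High-order BUG dynamical low-rank integrators based on explicit Runge--Kutta methods. arXiv:2502.07040 (2025)
\bibitem{RDV} Rodgers, A., Dektor, A., Venturi, D.: Adaptive integration of nonlinear evolution equations on tensor manifolds. arXiv:2008.00155 (2020)
\bibitem{ST} Saff, E.B., Totik, V.: Logarithmic Potentials with External Fields. Springer (1997)
\bibitem{SCK} S\'eguin, A., Ceruti, G., Kressner, D.: From low-rank retractions to dynamical low-rank approximation and back. arXiv:2309.06125 (2023)
\bibitem{Sheng} Sheng, Q.: Solving linear partial differential equations by exponential splitting. IMA J. Numer. Anal. 9 (1989)
\bibitem{Suzuki} Suzuki, M.: General theory of fractal path integrals with applications to many-body theories and statistical physics. J. Math. Phys. 32 (1991)
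\bibitem{UV} Uschmajew, A., Vandereycken, B.: The geometry of algorithms using hierarchical tensors. Linear Algebra Appl. 439 (2013)
\bibitem{Zhang} Zhang, S.: A counterexample to robust second-order convergence of the Strang projector-splitting integrator. arXiv:2608.12893 (2026)
\bibitem{ZH} Zhang, S., Hu, J.: Robust high-order projector-splitting integrators. arXiv:2608.17157 (2026)
\end{thebibliography}

\end{document}
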